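\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Id}{\mathbbm{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\CEG}{C_{\text{EG}}}
\newcommand{\QPDF}{\mathsf{Q}_{\text{PD-F}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Partial Decode-Forward Over Quantum Relay Channels: A Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
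A quantum relay can decode and forward one part of a message while the rest travels directly to the destination. The main theorem of Ilin and Pereg (arXiv:2507.06770) gives a rate of entanglement generation for this strategy. We show that the theorem is false as stated: on a qubit channel of capacity zero, its formula equals one. We then prove a corrected bound of the same form. It has a separate reference system for each hop, and holds for every finite-dimensional relay channel and every input state that is a product between the sender and the relay. The proof uses the orthogonality of random phases, typical projectors, and Uhlmann's theorem, and quotes no coding or decoupling theorem. The bound extends to entangled inputs, with a penalty equal to their entanglement entropy, provided that the coherent information to the relay exceeds this penalty and is positive for some product input.
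\end{abstract}

\section{Introduction}\label{sec:intro}

Quantum signals cannot be amplified, so long links must be assembled from shorter ones. The smallest network that captures this is the relay channel $\cN_{AD\to BE}$. Alice transmits $A$ and Bob receives $B$, while a relay receives $E$ and transmits $D$.

The classical model is due to van der Meulen~\cite{vdM}, and the block Markov decode-forward strategies to Cover and El Gamal~\cite{CEG}. For classical messages, these strategies were carried over to quantum channels by Savov, Wilde, and Vu~\cite{SWV} and by Pereg~\cite{Pereg}. For quantum messages, Pereg, Deppe, and Boche~\cite{PDB} proved a decode-forward bound for the primitive relay channel, in which the relay has a separate noiseless link to Bob. Compress-forward coding was recently studied in~\cite{IP2}.

Ilin and Pereg~\cite{IP} consider quantum messages over a general relay channel. Their main result \cite[Theorem~3]{IP} asserts that the unassisted entanglement-generation capacity satisfies
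\begin{equation}\label{eq:claim}
\CEG(\cN)\geq\QPDF(\cN),
\end{equation}
where
\begin{multline}\label{eq:IP}
\QPDF(\cN)=\max_\sigma\min\bigl\{I(A_1A_2\rangle B)_\omega,\\
I(A_1\rangle E)_\omega+I(A_2\rangle BA_1)_\omega\bigr\}.
\end{multline}
Here $\omega=\cN(\sigma)$, and $\sigma_{A_1A_2AD}$ ranges over the pure states for which $I(A_1\rangle B)_\omega$, $I(A_1\rangle E)_\omega$, and $I(A_2\rangle BA_1)_\omega$ are nonnegative. We call these states \emph{feasible}.

Our aim was a simpler proof of \eqref{eq:claim}. However, \emph{the inequality is false, so it has no proof at full strength}. Suppose that the channel discards $A$ and hands the qubit $D$ to Bob. Alice is disconnected, and the capacity is zero. Yet maximally entangling $A_2$ with $D$ makes \eqref{eq:IP} equal to one.

We therefore prove a corrected statement. For every product state $\sigma_{A_0D}\otimes\sigma_{A_1A_2A}$,
\begin{multline}\label{eq:main}
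\CEG(\cN)\geq\min\bigl\{I(A_0A_2\rangle B)_\omega,\\
I(A_1\rangle E)_\omega+I(A_2\rangle BA_0)_\omega\bigr\}.
\end{multline}
The new ancilla $A_0$ is the reference of what the relay sends, while $A_1$ is the reference of what it receives. No sign constraints are needed. This bound recovers the rate claimed in \cite{IP} whenever $D$ is uncorrelated with $A_2A$. Under two conditions on the link to the relay, we also obtain a bound for entangled inputs.

The argument in \cite{IP} passes through the fully quantum Slepian--Wolf theorem and a region with six auxiliary entanglement rates. Ours multiplies each reference by a matrix of random phases, obtains all encoders and decoders from Uhlmann's theorem, and joins the blocks by the triangle inequality. It needs neither entanglement assistance nor integration over the unitary group.

The ingredients have known sources. Combining decoupling with block Markov coding is the plan of \cite{IP}, and the closest earlier bound to \eqref{eq:main} that we know is the one in \cite{PDB}. Within a block, Bob's conditions are those of the quantum multiple-access channel~\cite{YDH,HOW}. The two receivers are handled by decoupling~\cite{HHWY}, as for broadcast channels~\cite{DHL,Dupuis}. Codes with random phases or Gaussian amplitudes appear in \cite{HLW,HSW}. The expansion that treats several references at once is due to Colomer and Winter~\cite{CW} and to Cheng, Gao, and Berta~\cite{CGB}. With random phases, its second-moment estimate reduces to orthogonality. Encoding the blocks in reverse order, which we do for entangled inputs, has a classical precedent in \cite{LKK}.

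Sections~\ref{sec:prelim} and~\ref{sec:coding} fix the notation and the model. Section~\ref{sec:results} states the results, Sec.~\ref{sec:interp} explains the correction, Sec.~\ref{sec:example} gives examples, and Sec.~\ref{sec:summary} concludes. The proofs are in the appendices.

\section{Preliminaries and Notation}\label{sec:prelim}

All systems are finite-dimensional, and logarithms are in base two. We write $|X|$ for the dimension of $X$, $\pi_X$ for its maximally mixed state, and $\Phi$ for a maximally entangled state. Identity maps are omitted. For operators indexed by $n$, the notation $\alpha\approx\beta$ means $\norm{\alpha-\beta}_1\to0$. For random operators it means $\Ex\norm{\alpha-\beta}_1\to0$. If $\alpha,\beta$ are states and $\beta$ is pure, then $\alpha\approx\beta$ is equivalent to $\Tr(\alpha\beta)\to1$.

The coherent information is $I(X\rangle Y)=-H(X|Y)=H(Y)-H(XY)$. Its maximum over pure inputs to a channel $\mathcal M$, with $X$ the reference and $Y$ the output, is denoted by $I_c(\mathcal M)\geq0$. It obeys the chain rule
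\[
I(XX'\rangle Y)=I(X\rangle Y)+I(X'\rangle YX),
\]
and on a pure state of $XYZ$ it obeys the duality $I(X\rangle Y)=H(X|Z)$. We use the following textbook facts~\cite{Wilde}.

\emph{Strong subadditivity.} Every state of $XYZ$ satisfies
\begin{equation}\label{eq:ssa}
I(X\rangle Y)\leq I(X\rangle YZ),\quad I(X\rangle Y)+I(X\rangle Z)\leq0 .
\end{equation}

\emph{Uhlmann's theorem.} Let $\alpha_{XY}$ be a pure state and $\beta_{XY'}$ any state, with $\norm{\alpha_X-\beta_X}_1\leq\varepsilon$. Then some channel $Y\to Y'$ maps $\alpha$ to within $2\sqrt\varepsilon$ of $\beta$ in trace norm.

\emph{Typical projectors.} For a state $\rho$ and $\delta>0$, there are projectors $\Pi$ with $\Tr(\Pi\rho^{\otimes n})\to1$,
\[
\Tr\Pi\leq2^{n(H(\rho)+\delta)},\quad \Pi\rho^{\otimes n}\Pi\leq2^{-n(H(\rho)-\delta)}\Id .
\]

\emph{Gentle measurement.} For a state $\rho$ and a projector $\Pi$, we have $\norm{\rho-\Pi\rho\Pi}_1\leq2\sqrt{1-\Tr(\Pi\rho)}$.

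\section{Coding Scheme}\label{sec:coding}

We use the unassisted model of \cite[Sec.~III]{IP}. A code of length $n$ for the memoryless channel $\cN_{AD\to BE}$ has three parts:
\begin{itemize}
\item An encoding channel from Alice's message $M$ to $A^n$.
\item A strictly causal relay. Its quantum memory starts in a fixed state, independent of everything else. At each time it produces $D$ from the memory, and afterwards stores the received $E$.
\item A decoding channel from $B^n$ to Bob's estimate $\hat M$.
\end{itemize}
On the input $\Phi_{RM}$, the code produces a state $\rho_{R\hat M}$, and its error is $\frac12\norm{\rho_{R\hat M}-\Phi}_1$. The capacity $\CEG(\cN)$ is the supremum of the limiting rates $\frac1n\log|M|$ of codes with vanishing error.

We place no limit on the relay's memory, whereas in \cite{IP} it has the dimension of the outputs received so far. Our counterexamples hold under both conventions. So do our achievability results when $|E|\geq2$. Indeed, a code with $T$ blocks of length $n$ will store $O(n)$ qubits, uniformly in $T$. An idle prefix of $O(n)$ channel uses provides this space at no cost in rate as $T\to\infty$.

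\section{Main Results}\label{sec:results}

Throughout, entropic quantities are evaluated on the input $\sigma$ or on the output $\omega=\cN(\sigma)$, as the systems indicate.

\subsection{Achievable Rates in One Block}

Given a pure state $\sigma_{A_0A_1A_2AD}$, consider rates $Q_0,Q_1,Q_2\geq0$ that satisfy the relay's condition
\begin{equation}\label{eq:relay}
Q_1<I(A_1\rangle E)
\end{equation}
and Bob's conditions
\begin{equation}\label{eq:bob}
\begin{gathered}
Q_0<I(A_0\rangle BA_2),\quad Q_2<I(A_2\rangle BA_0),\\
Q_0+Q_2<I(A_0A_2\rangle B).
\end{gathered}
\end{equation}
An ancilla may be \emph{absent}, that is, one-dimensional. Its rate is then zero, and the inequalities containing that rate are dropped. Let $|R_i|=|M_i|=\lfloor2^{nQ_i}\rfloor$, $R=R_0R_1R_2$, and $M=M_0M_1M_2$.

\begin{proposition}\label{prop:block}
Under \eqref{eq:relay} and \eqref{eq:bob}, there are pure states $\psi_{RA^nD^n}$ and channels $\Gamma_{E^n\to M_1}$ and $\mathcal P_{B^n\to M_0M_2}$ such that
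\begin{equation}\label{eq:block}
(\Gamma\otimes\mathcal P)\,\cN^{\otimes n}(\psi)\approx\Phi_{RM}.
\end{equation}
Furthermore:
\begin{itemize}
\item[(a)] If $\sigma=\sigma_{A_0D}\otimes\sigma_{A_1A_2A}$, we can take $\psi=\psi_{R_0D^n}\otimes\psi_{R_1R_2A^n}$.
\item[(b)] If $Q_1>Q_0+H(A_0D)$, we can take $\psi_{D^n}$ to have rank at most $|M_1|$ for large $n$.
\end{itemize}
\end{proposition}

See Appendix~\ref{app:block} for the proof. The proposition does not say who prepares $\psi$. That question separates the false bound from the valid ones.

\subsection{Failure of the Original Bound}

\begin{theorem}\label{thm:false}
For every feasible state, $I(A_1\rangle B)=I(A_1\rangle E)=0$, and the minimum in \eqref{eq:IP} equals $I(A_2\rangle B)$. Moreover,
\begin{equation}\label{eq:collapse}
\QPDF(\cN)=I_c(\Tr_E\circ\,\cN).
\end{equation}
There is a channel with qubits $A,D,B,E$ for which $\QPDF(\cN)=1$ and $\CEG(\cN)=0$.
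\end{theorem}

See Appendix~\ref{app:false} for the proof.

\begin{remark}
Changing the sign constraints does not help. Removing them can only increase \eqref{eq:IP}, and making them strict leaves no feasible state. The full decode-forward rate in \cite[Theorem~2]{IP} is the maximum of $\min\{I(A_1\rangle B),I(A_1\rangle E)\}$. By \eqref{eq:ssa}, it is zero for every channel.
\end{remark}

\subsection{Partial Decode-Forward Bound (Product Inputs)}

\begin{theorem}\label{thm:main}
Inequality \eqref{eq:main} holds for every relay channel $\cN_{AD\to BE}$ and every product state $\sigma_{A_0D}\otimes\sigma_{A_1A_2A}$, pure or mixed.
\end{theorem}

See Appendix~\ref{app:main} for the proof.

\begin{remark}[What remains of the original bound]
With $A_0$ and $A_1$ absent, Theorem~\ref{thm:main} gives the rate $I(A_2\rangle B)$ for every input $\sigma_{A_2A}\otimes\sigma_D$. By Theorem~\ref{thm:false}, the rate claimed in \cite{IP} is thus achievable for each feasible state with $\sigma_{A_2AD}=\sigma_{A_2A}\otimes\sigma_D$. Regarding $AD$ as the sender's input, we also obtain \eqref{eq:claim} for all channels in the different model where Alice's encoder produces both $A^n$ and $D^n$. By \eqref{eq:collapse}, that statement is the point-to-point quantum coding theorem~\cite{Devetak,HHWY}.
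\end{remark}

\begin{remark}
For orthogonal links, $\cN=\mathcal L_{A\to E}\otimes\mathcal M_{D\to B}$, taking $A_2$ absent gives $\min\{I_c(\mathcal L),I_c(\mathcal M)\}$, the rate intended in \cite[Remark~3]{IP}. For a primitive relay channel $\mathcal L_{A\to B'E}\otimes\mathrm{id}_{D\to B''}$, taking $\sigma_{A_0D}=\Phi$ gives
\[
I(A_2\rangle B')+\min\{I(A_1\rangle E),\log|D|\},
\]
which is the decode-forward rate of \cite[Theorem~5]{PDB}.
\end{remark}

\subsection{Partial Decode-Forward Bound (Entangled Inputs)}

Call the relay \emph{reachable} if $I(A_1\rangle E)>0$ for some product input $\sigma'_{A_1A}\otimes\sigma'_D$.

\begin{theorem}\label{thm:ent}
Suppose that the relay is reachable. For every pure state $\sigma_{A_0A_1A_2AD}$ with $I(A_1\rangle E)>H(A_0D)$, the unassisted capacity satisfies
\begin{multline}\label{eq:ent}
\CEG(\cN)\geq\min\bigl\{I(A_0A_2\rangle B),\\
I(A_1\rangle E)-H(A_0D)+I(A_2\rangle BA_0)\bigr\}.
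\end{multline}
\end{theorem}

See Appendix~\ref{app:ent} for the proof.

\section{Interpretation}\label{sec:interp}

\paragraph{Two hops need two references}
In each block, the relay receives a new message while it forwards an old one. These are different quantum systems. Formula \eqref{eq:IP} assigns both to $A_1$, which cannot have positive coherent information to $E$ and to $B$ at once.

\paragraph{The relay's input is not free}
Proposition~1 of \cite{IP} contains an encoding constraint which, without assistance, reads $Q<H(A_1A_2|D)=I(A_1A_2\rangle A)$. Appendix~C of \cite{IP} drops it by appealing to data processing from $A$ to $B$. But $B$ is produced from $AD$, not from $A$ alone. In our counterexample, $I(A_1A_2\rangle A)=-1$ while $I(A_1A_2\rangle B)=1$.

Restoring this constraint does not repair the bound, as the next section shows. Alice and the relay start out independent, so any entanglement between their inputs must come through the channel. In Theorem~\ref{thm:ent}, Alice prepares the relay's share of each codeword and sends it one block ahead. The term $H(A_0D)$ is the extra rate that this takes.

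\section{Examples: Quantum Erasure Channels}\label{sec:example}

\paragraph{Three independent links}
Let $A=A'A''$. Let $A'\to E$, $D\to B'$, and $A''\to B''$ be qubit erasure channels with erasure probabilities $\alpha,\beta,\gamma\leq\frac12$. A link with erasure probability $p$ has coherent information $1-2p$ on a maximally entangled input. Theorem~\ref{thm:main} with $\sigma=\Phi_{A_0D}\otimes\Phi_{A_1A'}\otimes\Phi_{A_2A''}$ gives
\[
\CEG(\cN)\geq\min\{1-2\alpha,1-2\beta\}+1-2\gamma .
\]

\paragraph{Erasure controlled by a Bell test}
Let $A',A'',D$ be qubits, and let $E$ be in a constant state. The channel measures $A'D$ with $\{\Phi,\Id-\Phi\}$. Bob receives $A''$ on the first outcome, and an erasure symbol on the second. For $\sigma=\Phi_{A'D}\otimes\Phi_{A_2A''}$ with $A_1$ absent, both the minimum in \eqref{eq:IP} and $H(A_1A_2|D)$ equal one.

In any code, however, $D^n$ is independent of $RA^n$, because the relay learns nothing. A product state $\rho\otimes\tau$ passes the test with probability $\frac12\Tr(\rho^{\mathsf T}\tau)\leq\frac12$. Bob sees the erasure pattern, so $I(R\rangle B^n)$ is the average of the coherent informations given the pattern. Each is at most the number of unerased qubits, and hence $I(R\rangle B^n)\leq n/2$. By Fannes' inequality and data processing~\cite{Wilde}, vanishing error requires $(1-o(1))\log|M|\leq I(R\rangle B^n)+o(1)$. Thus $\CEG(\cN)\leq\frac12$, and \eqref{eq:claim} fails even with the encoding constraint restored.

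\paragraph{Entangled inputs can help}
Add to the last channel a noiseless two-qubit link from Alice to the relay, and maximally entangle $A_1$ with its input. The relay is now reachable. With $A_0$ absent, $I(A_1\rangle E)=2$ and $H(A_0D)=1$, so Theorem~\ref{thm:ent} gives the rate one. This is the capacity, since $I(R\rangle B^n)\leq n$. Theorem~\ref{thm:main} gives at most $\frac12$, because product inputs still have $I(A_0A_2\rangle B)\leq\frac12$.

\section{Summary and Discussion}\label{sec:summary}

The partial decode-forward formula of \cite{IP} equals the coherent information available to a single sender who controls both inputs, and it can exceed the relay capacity. Giving each hop its own reference and using product inputs yields a valid bound with a short proof. Entangled inputs can be used when Alice is able to supply the relay's share through the channel.

We do not claim that either bound is tight in general, and we have not examined the entanglement-assisted bound in \cite[Theorem~4]{IP}. It would be interesting to know how far the penalty $H(A_0D)$ can be reduced.

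\appendices

\section{Analytic Tools: Random Phases}\label{app:tools}

A \emph{phase matrix} from $X$ to $R$ is
\[
G=|R|^{-1/2}\sum_{r,x}g_{rx}\ketbra{r}{x},
\]
where the $g_{rx}$ are independent and uniform on the unit circle. For an operator $Y=\sum_{x,y}\ketbra{x}{y}\otimes Y_{xy}$ on $XZ$, put $\cG(Y)=GYG^\dagger$. Separating the terms in which the phases cancel gives
\begin{align}
\cG(Y)&=\pi_R\otimes\Tr_XY+\Theta(Y),\label{eq:split}\\
\Theta(Y)&=\frac1{|R|}\sum_{(r,x)\neq(s,y)}g_{rx}\bar g_{sy}\,\ketbra{r}{s}\otimes Y_{xy}.\nonumber
\end{align}
The random variables $g_{rx}\bar g_{sy}$ in this sum have mean zero and are orthonormal. Therefore,
\begin{equation}\label{eq:two}
\Ex\Tr\cG(Y)=\Tr Y,\qquad \Ex\norm{\Theta(Y)}_2^2\leq\norm{Y}_2^2 .
\end{equation}
For Hermitian $Y$, apply the first relation to its positive and negative parts. This gives
\begin{equation}\label{eq:one}
\Ex\norm{\cG(Y)}_1\leq\norm{Y}_1,\qquad \Ex\norm{\Theta(Y)}_1\leq2\norm{Y}_1 .
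\end{equation}
By conditioning, \eqref{eq:two} and \eqref{eq:one} can be iterated over independent phase matrices.

\begin{lemma}\label{lem:dec}
Let $\rho_{X_1\cdots X_kZ}$ be a state. Let $G_i$ be independent phase matrices from $X_i^n$ to $R_i$, with $|R_i|\leq2^{nQ_i}$. Suppose that $\sum_{i\in S}Q_i<H(X_S|Z)$ for every nonempty $S\subseteq\{1,\dots,k\}$, where $X_S=(X_i)_{i\in S}$. Then
\[
\cG_1\cdots\cG_k(\rho^{\otimes n})\approx\pi_{R_1\cdots R_k}\otimes\rho_Z^{\otimes n}.
\]
\end{lemma}

\begin{proof}
Expand each $\cG_i$ by \eqref{eq:split}. The difference between the two sides is
\[
\sum_{S\neq\emptyset}\pi_{R_{S^c}}\otimes\Theta_S(\rho_{X_SZ}^{\otimes n}),\qquad\Theta_S=\bigotimes_{i\in S}\Theta_i ,
\]
so we may treat each $S$ separately. Let $\Pi$ and $\Pi'$ be typical projectors for $\rho_{X_SZ}$ and $\rho_Z$, and put $Y=\Pi'\Pi\rho_{X_SZ}^{\otimes n}\Pi\Pi'$. Gentle measurement gives $Y\approx\rho_{X_SZ}^{\otimes n}$. By \eqref{eq:one}, it suffices to show that $\Theta_S(Y)\approx0$.

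We have $\norm{Y}_2^2\leq\norm{Y}_\infty\leq2^{-n(H(X_SZ)-\delta)}$, and $\Theta_S(Y)$ has rank at most $|R_S|\Tr\Pi'$. By Cauchy--Schwarz and \eqref{eq:two},
\[
\bigl(\Ex\norm{\Theta_S(Y)}_1\bigr)^2\leq|R_S|\,2^{-n(H(X_S|Z)-2\delta)}.
\]
This tends to zero for small $\delta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:block}}\label{app:block}

\subsection{Decoupling Properties}

Let $V_{AD\to BEJ}$ be an isometric extension of $\cN$, and write $\ket\omega=V\ket\sigma$. Draw independent phase matrices $G_i$ from $A_i^n$ to $R_i$, with $G_i=1$ for an absent ancilla. Set $G=G_0\otimes G_1\otimes G_2$ and
\[
\ket\psi=G\ket\sigma^{\otimes n},\qquad\ket\phi=V^{\otimes n}\ket\psi=G\ket\omega^{\otimes n}.
\]
By duality, \eqref{eq:relay} is the hypothesis of Lemma~\ref{lem:dec} for $A_1$ with $Z=A_0A_2BJ$. Likewise, \eqref{eq:bob} is its hypothesis for $A_0,A_2$ with $Z=A_1EJ$. Absent ancillas are left out when applying the lemma. Hence
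\begin{equation}\label{eq:dec}
\begin{aligned}
\cG_1(\omega_{A_0A_1A_2BJ}^{\otimes n})&\approx\pi_{R_1}\otimes\omega_{A_0A_2BJ}^{\otimes n},\\
\cG_0\cG_2(\omega_{A_0A_1A_2EJ}^{\otimes n})&\approx\pi_{R_0R_2}\otimes\omega_{A_1EJ}^{\otimes n}.
\end{aligned}
\end{equation}
Apply the remaining phase matrices to each line. By \eqref{eq:one},
\begin{equation}\label{eq:dec2}
\phi_{RB^nJ^n}\approx\pi_{R_1}\otimes\xi,\qquad
\phi_{RE^nJ^n}\approx\pi_{R_0R_2}\otimes\xi',
\end{equation}
where $\xi=\cG_0\cG_2(\omega_{A_0A_2BJ}^{\otimes n})$ and $\xi'=\cG_1(\omega_{A_1EJ}^{\otimes n})$. Taking traces in \eqref{eq:dec} gives $\Tr\xi'\approx1$ and $\Tr\xi\approx1$. Then \eqref{eq:dec2} gives $\Tr\phi\approx1$.

For each $n$, fix $G$ so that the sum of these three errors and the two errors in \eqref{eq:dec2} is at most its expectation. Normalize $\psi,\phi,\xi,\xi'$. The relations \eqref{eq:dec2} now hold for deterministic states.

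\subsection{Decoders}

The system $E^n$ purifies $\phi_{RB^nJ^n}$, and $\Phi_{R_1M_1}\otimes\xi$ extends $\pi_{R_1}\otimes\xi$. Uhlmann's theorem gives a channel $\Gamma$ on $E^n$, and in the same way a channel $\mathcal P$ on $B^n$, with
\[
\Gamma(\phi)\approx\Phi_{R_1M_1}\otimes\xi,\qquad
\mathcal P(\phi)\approx\Phi_{R_0R_2M_0M_2}\otimes\xi'.
\]
The two channels act on different systems. After both are applied, each of the commuting projectors $\Phi_{R_1M_1}$ and $\Phi_{R_0R_2M_0M_2}$ has expectation tending to one. By the union bound, so does their product. This proves \eqref{eq:block}. Part (a) holds because $G$ is a tensor product.

\subsection{Rank of the Relay's Input}

Part (b) is needed only for Theorem~\ref{thm:ent}. Let $\Pi$ be a typical projector for $\sigma_{A_0D}$, with $Q_0+H(A_0D)+\delta<Q_1$. By the trace identity in \eqref{eq:two},
\[
\Ex\,\bigl\|G(\Id-\Pi)\ket\sigma^{\otimes n}\bigr\|^2=1-\Tr(\Pi\sigma_{A_0D}^{\otimes n})\to0 .
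\]
Include this error in the sum when fixing $G$. Then \eqref{eq:block} also holds for the normalization of $G\Pi\ket\sigma^{\otimes n}$. If $\{\ket{v_\ell}\}$ is a basis for the range of $\Pi$, the $D^n$ marginal of this vector is supported on the span of the vectors $(\bra rG_0\otimes\Id)\ket{v_\ell}$. Their number is $|R_0|\Tr\Pi$, which is at most $|M_1|$ for large $n$.\hfill$\square$

\section{Proof of Capacity Bounds}

\subsection{Proof of Theorem~\ref{thm:false} (Counterexample)}\label{app:false}

For a feasible state, \eqref{eq:ssa} gives
\[
0\leq I(A_1\rangle B)\leq I(A_1\rangle BA_2)\leq-I(A_1\rangle E)\leq0 ,
\]
so all three quantities vanish. By the chain rule,
\[
I(A_2\rangle BA_1)=I(A_1A_2\rangle B)=I(A_2\rangle B).
\]
This common value is the minimum in \eqref{eq:IP}. It is at most $I_c(\Tr_E\circ\,\cN)$, since $A_1A_2$ purifies the input. Conversely, a pure state of $A_2AD$ that attains $I_c$ is feasible with $A_1$ absent. This proves \eqref{eq:collapse}.

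Now let $\cN$ discard $A$, send the qubit $D$ noiselessly to $B$, and prepare $E$ in the state $\ket0$. By \eqref{eq:collapse}, $\QPDF(\cN)=1$. In every code, all of Alice's transmissions are discarded, so the final state has the form $\pi_R\otimes\tau_{\hat M}$. Its overlap with $\Phi$ is $|M|^{-2}$. The error is therefore at least $\frac34$ whenever $|M|\geq2$, and $\CEG(\cN)=0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main} (Product inputs)}\label{app:main}

Enlarging $A$ or $D$ by a system that the channel ignores does not change the capacity. We may thus assume that both factors of $\sigma$ are pure. We may also \emph{discard} an ancilla, making it absent, by moving $A_0$ into $D$, or $A_1$ or $A_2$ into $A$. Discarding preserves purity, the product form, and $H(A_0D)$.

\subsubsection{Rate splitting}
Put $b=I(A_1\rangle E)$ and $c=I(A_2\rangle BA_0)$. There is nothing to prove unless the bound is positive, so let
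\[
0<Q<\min\{I(A_0A_2\rangle B),\,b+c\}.
\]
We claim that, after possibly discarding $A_0$ or $A_2$, we can write $Q=Q_0+Q_2$ so that \eqref{eq:bob} holds and either $Q_0=0$ or $Q_0<b$. The chain rule gives $Q-c<\min\{I(A_0\rangle B),b\}$.
\begin{itemize}
\item If $c\leq0$, discard $A_2$ and take $Q_0=Q$.
\item If $0<c\leq Q$, take $Q_2$ slightly below $c$, and use $I(A_0\rangle B)\leq I(A_0\rangle BA_2)$.
\item If $c>Q$, take $Q_2=Q$. This suffices if $I(A_0\rangle BA_2)>0$. Otherwise $Q<I(A_0A_2\rangle B)\leq I(A_2\rangle B)$, and we discard $A_0$.
\end{itemize}
Set $Q_1=Q_0$, and discard $A_1$ if this rate is zero. Proposition~\ref{prop:block}(a) now applies.

\subsubsection{Encoders}
By \eqref{eq:block}, $\psi_R\approx\pi_R$. Uhlmann's theorem, applied to each factor of $\psi$, gives channels $\mathcal F_{M_0\to D^n}$ and $\mathcal E_{M_1M_2\to A^n}$ with $(\mathcal F\otimes\mathcal E)(\Phi_{RM})\approx\psi$. One block thus implements a channel
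\[
\Lambda=(\Gamma\otimes\mathcal P)\circ\cN^{\otimes n}\circ(\mathcal F\otimes\mathcal E)
\]
with $\varepsilon_n:=\norm{\Lambda(\Phi)-\Phi}_1\to0$. It carries $M_0$ from the relay to Bob, $M_1$ from Alice to the relay, and $M_2$ from Alice to Bob. Every extension $\tau_{MW}$ of $\pi_M$ is obtained from $\Phi_{RM}$ by a channel $R\to W$. Hence
\begin{equation}\label{eq:ideal}
\norm{\Lambda(\tau)-\tau}_1\leq\varepsilon_n\quad\text{whenever }\tau_M=\pi_M .
\end{equation}

\subsubsection{Block Markov coding}
Run $T$ blocks, with registers $M_i(j)$ in block $j$. The relay uses its decoded $M_1(j)$ as $M_0(j+1)$, which is strictly causal. The registers $M_0(1)$ and $M_1(T)$ are maximally mixed dummies. All other $M_1(j)$ and all $M_2(j)$ form Alice's message.

Replace the $T$ copies of $\Lambda$ by identity channels, one at a time, starting with the first. Once the first $j-1$ have been replaced, the input to the $j$th is maximally mixed. By \eqref{eq:ideal}, each replacement changes the final state by at most $\varepsilon_n$. After all replacements, Bob holds the message exactly. The error is thus at most $T\varepsilon_n$, and the limiting rate is at least $(1-1/T)Q$. Lengths not divisible by $T$ are handled by idling. Let $n\to\infty$ and then $T\to\infty$.\hfill$\square$

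\subsection{Proof of Theorem~\ref{thm:ent} (Entangled inputs)}\label{app:ent}

Let $Q>0$ lie below the right-hand side of \eqref{eq:ent}. Split it as above, now with $b=I(A_1\rangle E)-H(A_0D)>0$. In every case $Q_0<b$, so we can choose
\[
Q_0+H(A_0D)<Q_1<I(A_1\rangle E).
\]

\subsubsection{Encoders}
By Proposition~\ref{prop:block}(b), $\psi$ is the image of a state on $RA^nK$ under a channel $\mathcal F_{K\to D^n}$, where $|K|=|M_1|$. Since $\psi_R\approx\pi_R$, Uhlmann's theorem gives an encoder $\mathcal E_{M\to A^nK}$ with $\mathcal F\mathcal E(\Phi)\approx\psi$. The resulting block channel $\Lambda$ again satisfies \eqref{eq:ideal}. Alice now holds all three message registers, but the block needs a noiseless wire that takes $K$ to the relay beforehand.

For the moment, let Alice and the relay share a uniformly random generalized Pauli operator on $M_1$, that is, a quantum one-time pad~\cite{AMTW}. Alice applies it before encoding, and the relay undoes it after decoding. On average, the pad makes $M_1$ maximally mixed and independent of $M_0M_2$. Apply \eqref{eq:ideal} with a record of the pad included in $W$. It follows that the padded block $\bar\Lambda$ satisfies
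\begin{equation}\label{eq:padded}
\norm{\bar\Lambda(\tau)-\tau}_1\leq\varepsilon_n\quad\text{whenever }\tau_{M_0M_2}=\pi .
\end{equation}

\subsubsection{Initial block}
Choose an integer $\kappa$ such that $Q_1/\kappa$ is below the value of $I(A_1\rangle E)$ for the product input $\sigma'$ that reaches the relay. Take the block of Appendix~\ref{app:main} for $\sigma'$, with length $\kappa n$, rate $Q_1/\kappa$, and $A_0,A_2$ absent, and pad it in the same way. This gives a channel $\Lambda_0$ that carries a register of dimension $|M_1|$ from Alice to the relay. It changes every state, including any reference, by at most some $\varepsilon_n'\to0$.

\subsubsection{Backward encoding}
For $j\geq1$, form $\Lambda_j$ from an independently padded copy of $\bar\Lambda$, called block $j$, by sending its register $K$ through the Alice-to-relay input of $\Lambda_{j-1}$. Alice runs her encoders in the order $j,j-1,\dots,0$ before transmitting anything. The blocks are then transmitted in the order $0,1,\dots,j$. The relay obtains each $K$ before the block that uses it, so the scheme is strictly causal.

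Consider any input in which $M_0(i)M_2(i)$ is maximally mixed for each $1\leq i\leq j$. We claim that $\Lambda_j$ changes it by at most $\varepsilon_n'+j\varepsilon_n$. The encoder of block $j$ does not touch the messages of earlier blocks. By induction, replacing $\Lambda_{j-1}$ by the identity therefore costs at most $\varepsilon_n'+(j-1)\varepsilon_n$. What remains is $\bar\Lambda$, and \eqref{eq:padded} proves the claim.

Use $\Lambda_T$, with a dummy in $M_1(T)$, to send the registers $M_0(j)M_2(j)$ for $1\leq j\leq T$. The final overlap with $\Phi$ tends to one. This overlap is an average over the pads, so some fixed choice of pads does at least as well, and no shared randomness is needed. The limiting rate is $TQ/(T+\kappa)$, which tends to $Q$ as $T\to\infty$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{vdM} E.~C. van der Meulen, ``Three-terminal communication channels,'' \emph{Adv. Appl. Probab.}, vol.~3, 1971.

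\bibitem{CEG} T.~M. Cover and A.~El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{SWV} I.~Savov, M.~M. Wilde, and M.~Vu, ``Partial decode-forward for quantum relay channels,'' in \emph{Proc. IEEE ISIT}, 2012, arXiv:1201.0011.

\bibitem{Pereg} U.~Pereg, ``Quantum relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, 2025, arXiv:2411.16263.

\bibitem{PDB} U.~Pereg, C.~Deppe, and H.~Boche, ``Quantum broadcast channels with cooperating decoders: An information-theoretic perspective on quantum repeaters,'' \emph{J. Math. Phys.}, vol.~62, 2021, arXiv:2011.09233.

\bibitem{IP2} Y.~Ilin and U.~Pereg, ``Quantum teleportation over a noisy relay channel,'' arXiv:2609.23459, 2026.

\bibitem{IP} Y.~Ilin and U.~Pereg, ``Quantum information transmission over quantum relay channels,'' arXiv:2507.06770. Theorem and section numbers refer to the version with this title.

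\bibitem{YDH} J.~Yard, I.~Devetak, and P.~Hayden, ``Capacity theorems for quantum multiple access channels: Classical-quantum and quantum-quantum capacity regions,'' arXiv:quant-ph/0501045, 2005.

\bibitem{HOW} M.~Horodecki, J.~Oppenheim, and A.~Winter, ``Quantum state merging and negative information,'' \emph{Commun. Math. Phys.}, vol.~269, 2007.

\bibitem{HHWY} P.~Hayden, M.~Horodecki, A.~Winter, and J.~Yard, ``A decoupling approach to the quantum capacity,'' \emph{Open Syst. Inf. Dyn.}, vol.~15, 2008, arXiv:quant-ph/0702005.

\bibitem{DHL} F.~Dupuis, P.~Hayden, and K.~Li, ``A father protocol for quantum broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{Dupuis} F.~Dupuis, ``The decoupling approach to quantum information theory,'' Ph.D. thesis, Universit\'e de Montr\'eal, arXiv:1004.1641.

\bibitem{HLW} M.~Horodecki, S.~Lloyd, and A.~Winter, ``Quantum coding theorem from privacy and distinguishability,'' \emph{Open Syst. Inf. Dyn.}, vol.~15, 2008, arXiv:quant-ph/0702006.

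\bibitem{HSW} P.~Hayden, P.~W. Shor, and A.~Winter, ``Random quantum codes from Gaussian ensembles and an uncertainty relation,'' \emph{Open Syst. Inf. Dyn.}, vol.~15, 2008, arXiv:0712.0975.

\bibitem{CW} P.~Colomer and A.~Winter, ``Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks,'' arXiv:2304.12114, 2023.

\bibitem{CGB} H.-C. Cheng, L.~Gao, and M.~Berta, ``Quantum broadcast channel simulation via multipartite convex splitting,'' arXiv:2304.12056, 2023.

\bibitem{LKK} S.~H. Lim, K.~T. Kim, and Y.-H. Kim, ``Distributed decode-forward for relay networks,'' arXiv:1510.00832, 2015.

\bibitem{Wilde} M.~M. Wilde, \emph{Quantum Information Theory}, 2nd~ed. Cambridge University Press, 2017.

\bibitem{Devetak} I.~Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005, arXiv:quant-ph/0304127.

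\bibitem{AMTW} A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de~Wolf, ``Private quantum channels,'' in \emph{Proc. IEEE FOCS}, 2000.

\end{thebibliography}

\end{document}
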